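# ALMOST EVERYWHERE UNIQUENESS AND DIFFERENTIABILITY OF THE HAMILTONIAN FLOWS OF CONVEX FUNCTIONS AND SADDLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a finite function on an open subset of $\mathbb R^{2n}$ that is convex, or convex in one group of variables and concave in the rest, or locally a finite sum of functions of these kinds. It is shown that through almost every point there passes exactly one solution of the Hamiltonian inclusion $\dot z\in J\partial H(z)$. On compact time intervals this solution is Lipschitz stable relative to all exact and approximate solutions. The flow preserves volume, and at almost every point it is differentiable in the classical sense for all but countably many times. Its derivative is symplectic and satisfies the linearized equation at almost every time. No smoothness or transversality is assumed, and locally bounded measurable dependence on time is allowed. In particular, the characteristic flow on the boundary of an arbitrary convex body in $\mathbb R^{2n}$ is well defined and differentiable almost everywhere. For finite autonomous concave-convex Hamiltonians on $\mathbb R^{2n}$, the points of nonuniqueness form a set of $\sigma$-finite $(2n-1)$-dimensional measure.

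**Keywords:** nonsmooth analysis, Hamiltonian inclusions, saddle functions, sensitivity analysis, Liouville's theorem, epi-derivatives

## 1. Introduction

Second derivatives enter optimization as the coefficients of linearized optimality conditions. Rockafellar [1] showed that this role survives the loss of smoothness. For a convex function or a saddle function, the existence of a generalized second derivative is equivalent to the proto-differentiability of the subgradient multifunction. The theorems of Alexandrov and Mignot [2] supply such derivatives almost everywhere. For static convex problems, therefore, sensitivity analysis is possible at almost every value of the data.

In dynamic problems the optimality conditions take the form

$$\dot z(t)\in J\partial H(t,z(t)),\qquad z=(x,p),\quad J(x,p)=(p,-x). \tag{1.1}$$

The Hamiltonian of a convex problem of control is concave in $x$ and convex in $p$, with the Lagrangian as its convex parent in the sense of [1]; see [3], [4]. With $H$ jointly convex, (1.1) describes conservative oscillations and the characteristics of convex hypersurfaces [5], [6], [7]. In either case solutions exist but can branch, as they do for $H=|p|-|x|$ and for $H=|p|$. One wants to know whether branching is exceptional, and whether the solution can be differentiated with respect to its initial point. Alexandrov's theorem does not settle this. The bad points of $H$ form a null set, but a typical trajectory may run into them at a dense set of times.

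One approach to nonsmooth flows was opened by DiPerna and Lions [8] and carried to fields of bounded variation by Bouchut [9] and Ambrosio [10]. It applies to the Hamiltonians just described and yields a unique volume-preserving selection of trajectories. It does not say that the selected trajectory is the only one through its initial point. Caravenna and Crippa [11] proved that stronger property, almost everywhere, for Sobolev fields with bounded divergence and exponent greater than the dimension. It fails for lower exponents, as Brué, Colombo and De Lellis [12] showed, and it fails even for autonomous Hamiltonian fields, by work of Giri and Sorella [13]. Bounded variation alone is thus not enough.

Differentiability of the selected flow has been studied in weakened senses. Approximate differentiability holds for Sobolev exponents greater than one (Crippa and De Lellis [14]) and for autonomous planar fields of bounded variation (Bonicatto and Marconi [15]). For incompressible fields of bounded variation in any dimension, Bianchini and De Nitti [16] proved differentiability in measure and found the linear equation for the derivative. These notions disregard small sets of neighboring initial points, and they disregard all solutions other than the selected ones.

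Here we show that for Hamiltonians built from convexity the classical conclusions hold at almost every initial point. The class treated is that of *saddle sums*. These are locally finite sums of finite saddle functions, convex and concave functions included, with locally bounded Borel dependence on time. For almost every initial point, (1.1) has exactly one maximal solution. On compact time intervals, every approximate solution with errors at most $\varepsilon$ stays within $O(\varepsilon)$ of it (Theorem 4.2). The flow preserves volume (Theorem 4.3). At almost every initial point the full set-valued flow has a first-order Taylor expansion at all but countably many times. Its derivative is symplectic and satisfies the Jacobi equation at almost every time (Theorems 5.1–5.3). To our knowledge the uniqueness and the classical differentiability are new for $n\ge2$ even when $H$ is convex and autonomous. Consequences for convex bodies and for convex problems of control are drawn in §6.

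The proof has two parts. First, monotonicity bounds the oscillation of $\partial H$ on a ball, with no exceptional points, by the mass of second derivatives on the doubled ball. A tube of small mass around a trajectory therefore traps every nearby trajectory. By stopping at the largest radius where the mass is not small, we obtain a covering theorem for tubes without knowing that a flow exists. It bounds the average number of times at which stability can break down. Second, this bound holds in every linear coordinate system with the same constant, and a suitable choice of coordinates from point to point makes it zero.

Several ingredients have predecessors. The use of a one-point estimate to exclude competing trajectories is in the spirit of [11]. Anisotropic scaling adapted to Alberti's rank-one theorem [17] is the device of [9] and [10]. Tubes adapted to the local structure of a derivative are central in [18] and [16], and Yang [19] proved a Vitali theorem for tubes along mollified flows under a maximal function condition.

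We treat only finite Hamiltonians in finite dimensions. The stability constants depend on the initial point, and no estimate of their distribution is claimed.

## 2. Saddle Sums and Their Subgradients.

Let $d=2n$. We write $|\cdot|$ for the euclidean norm of a vector or matrix and for Lebesgue measure, $\|\cdot\|$ for the operator norm, and $B(z,r)$ for an open ball.

A finite function on an open convex subset of $\mathbb R^d$ is a *saddle function relative to the splitting* $\mathbb R^d=E_+\oplus E_-$ if it is convex along lines parallel to $E_+$ and concave along lines parallel to $E_-$. Either subspace may be $\{0\}$, and the splitting need have no relation to the variables $(x,p)$. A bounded saddle function is Lipschitz on compact subsets, with a constant controlled by its bound [20, §35].

**Definition 2.1.** Let $\Omega\subset\mathbb R^d$ be open. A function $H:\mathbb R\times\Omega\to\mathbb R$ is a *saddle sum* if every point has a neighborhood $I\times U$ on which $H=K_1+\dots+K_N$, where each $K_k$ is a bounded Borel function and $K_k(t,\cdot)$ is a saddle function relative to a splitting that may depend on $k$ but not on $t$.

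Saddle sums form a linear space. Among autonomous functions it contains the finite convex functions, their differences, the functions of class $\mathcal C^{1,1}$, and the finite concave-convex functions.

By $\partial H(t,z)$ we mean Clarke's generalized gradient in $z$. It is the convex hull of the limits of gradients at nearby points, from which any null set may be omitted [5]. For convex functions and saddle functions it is the usual set of subgradients.

A *trajectory* is a locally absolutely continuous solution of (1.1). An *$\varepsilon$-trajectory* is an absolutely continuous arc $\zeta$ such that

$$\dot\zeta(t)\in e(t)+J\,\mathrm{co}\,\partial H\big(t,\bar B(\zeta(t),\varepsilon)\big)\ \text{ a.e.},\qquad \int|e(t)|\,dt\le\varepsilon .$$

Trajectories exist locally and can be continued while they remain in a compact set. A uniform limit of $\varepsilon_j$-trajectories with $\varepsilon_j\to0$ is a trajectory. For these standard facts see [21] and [5, §3.1].

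The *flow* is the multifunction

$$\Phi_t(z)=\{\gamma(t)\mid \gamma \text{ is a trajectory with }\gamma(0)=z\}.$$

A multifunction $\Psi$ is *differentiable* at $z$ with derivative $Y$ if $\Psi(z)$ is a single point, $\Psi(z+h)\ne\emptyset$ for small $h$, and

$$\Psi(z+h)\subset\Psi(z)+Yh+o(|h|)B(0,1).$$

**Proposition 2.2.** *Let $H$ be a saddle sum and $C$ a compact subset of $\mathbb R\times\Omega$. Then $H$ agrees near $C$ with a function of compact support that has, on all of $\mathbb R\times\mathbb R^d$, the form $K_1+\dots+K_N$. Here each $K_k$ is Borel, locally bounded, and a saddle function of $z$ relative to a fixed splitting.*

**Proof.** By a partition of unity it suffices to treat $\chi K$, where $K$ is one of the local summands and $\chi\ge0$ is smooth with compact support in $I\times U$. Along unit directions in $E_+$ the second derivative of $\chi K$ is at least $-a$, and along unit directions in $E_-$ it is at most $a$, for some constant $a$. Put $q(z)=|z_+|^2-|z_-|^2$, where $z_\pm$ are the components of $z$ in $E_\pm$. Then $\chi K+aq$ and $-aq$ are saddle functions on $\mathbb R^d$, and their sum is $\chi K$. $\square$

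Call a Hamiltonian of this special form *normalized*. The theorems in §§4–5 concern a trajectory on a compact time interval and the arcs near it, so it suffices to prove them for normalized Hamiltonians. Indeed, one exhausts $\mathbb R\times\Omega$ by compact sets and intersects countably many sets of full measure. A nearby arc obeys the estimate (4.1) below as long as it stays where the two Hamiltonians agree, and that estimate prevents it from leaving. In the rest of this section and in §3, $H$ is normalized.

Let $\Sigma_k$ be the linear map equal to $\pm\mathrm{Id}$ on the subspaces $E_\pm$ belonging to $K_k$. The mapping $T_k(t,\cdot)=\Sigma_k^T\nabla K_k(t,\cdot)$ is monotone, and almost everywhere

$$J\nabla H=\sum_k M_kT_k,\qquad M_k=J\Sigma_k^T. \tag{2.1}$$

Each term $M_kT_k=J\nabla K_k$ has divergence zero.

Mignot's theorem [2], applied to each $T_k$, shows that $\partial H(t,\cdot)$ is differentiable almost everywhere. We write $\nabla^2H$ for its derivative, which exists on a Borel set of pairs $(t,z)$. When $H$ is itself a saddle function, this matrix represents the second-order epi/hypo-derivative of [1, Theorem 5.5].

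A locally bounded monotone mapping has locally bounded variation, with a bound in terms of its size, and the symmetric part of its derivative is a positive semidefinite measure [22, §5]. Put

$$\lambda_t=\sum_k|DT_k(t,\cdot)|,\qquad \lambda=\lambda_t\otimes dt.$$

Then $\lambda_t(B(0,R))$ is locally bounded in $t$ for each $R$. By the Radon–Nikodym theorem in $(t,z)$ there are bounded Borel matrix functions $A_k$ with $DT_k(t,\cdot)=A_k(t,\cdot)\lambda_t$ for almost every $t$.

Fix a countable dense set $\mathcal L$ of matrices of determinant one, containing $\mathrm{Id}$. For $L\in\mathcal L$ let $|h|_L=|L^{-1}h|$, and let $B_L(z,r)$ and $\mathrm{diam}_L$ refer to this norm. Define

$$g_L=\sum_k\|L^{-1}M_kL^{-T}\|\;|L^TA_kL|,\qquad \mu^L_t=g_L(t,\cdot)\lambda_t,\qquad\mu^L=\mu_t^L\otimes dt. \tag{2.2}$$

**Proposition 2.3.** *There is a constant $c_0$, depending only on $d$, such that for almost every $t$ and all $z$, $r>0$ and $L\in\mathcal L$,*

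$$\mathrm{diam}_L\,J\partial H\big(t,B_L(z,r)\big)\le r\,m^L_r(t,z),\quad\text{where } m^L_r(t,z)=c_0r^{-d}\mu^L_t\big(B_L(z,2r)\big). \tag{2.3}$$

**Proof.** Let $S$ be a locally bounded monotone mapping, defined almost everywhere, and let $a$ be its mean over $B(w_0,2r)$. Take $w\in B(w_0,r)$ with $S(w)\ne a$, and let $e$ be the unit vector in the direction of $S(w)-a$. For almost every $y$ in $B(w+\frac23re,\frac13r)$, monotonicity gives

$$r|S(y)-a|\ge(S(y)-a)\cdot(y-w)\ge(S(w)-a)\cdot(y-w)\ge\tfrac13r|S(w)-a|.$$

This ball lies in $B(w_0,2r)$. Averaging over it and applying the Poincaré inequality for functions of bounded variation, we obtain

$$\mathrm{diam}\,S(B(w_0,r))\le c_0r^{1-d}|DS|(B(w_0,2r)).$$

Apply this to the monotone mappings $S_k(w)=L^TT_k(t,Lw)$, with $w_0=L^{-1}z$. Since $\det L=1$, the measure $|DS_k|$ is the pullback of $|L^TA_kL|\lambda_t$ under $L$. By (2.1),

$$L^{-1}J\nabla H(t,Lw)=\sum_k L^{-1}M_kL^{-T}S_k(w)\quad\text{a.e.}$$

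Summation gives the bound for the gradients, off a null set. Limits and convex hulls do not increase the diameter. $\square$

It is essential that $c_0$ does not depend on $L$, because of the next fact.

**Proposition 2.4.** *Let $Z\subset\mathbb R\times\mathbb R^d$ be a Borel set all of whose sections $Z_t$ are Lebesgue null. Then $\inf_{L\in\mathcal L}g_L=0$ at $\lambda$-almost every point of $Z$.*

**Proof.** Alberti's theorem [17] says that the density of the singular part of the derivative of a mapping of bounded variation has rank one. Apply it to $(T_1,\dots,T_N)(t,\cdot)$. For almost every $t$, at $\lambda_t$-almost every point of $Z_t$ we get $A_k=a_k\nu^T$, with one unit vector $\nu$ serving for all $k$.

The symmetric part of $a_k\nu^T$ is positive semidefinite, which forces $a_k=\theta_k\nu$ with $\theta_k\ge0$. Since $M_kT_k$ has divergence zero, also $\theta_k\,\nu\cdot M_k\nu=0$.

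Let $L$ multiply $\nu$ by $\varepsilon$ and fix $\nu^\perp$. Then $|L^TA_kL|=\varepsilon^2\theta_k$. If $\theta_k\ne0$, the coefficient of $\varepsilon^{-2}$ in $L^{-1}M_kL^{-T}$ vanishes, so this matrix has norm at most $(1+2/\varepsilon)\|M_k\|$. Hence the expression for $g_L$ in (2.2) is $O(\varepsilon)$. That expression is continuous in $L$ and unchanged when $L$ is multiplied by a positive scalar. Its infimum over $\mathcal L$ is therefore zero. $\square$

## 3. Tubes Around Trajectories.

Choose $T>0$ and a closed ball $B$ such that the support of $H$ lies in $(-T,T)\times\mathrm{int}\,B$. Both may be taken as large as we please. Let $W_0=(-T,T)\times B'$, where $B'$ is an open ball containing $B$.

Let $\mathcal X$ be the set of trajectories on $\mathbb R$ that start in $B$. They remain in $B$ and form a compact space under uniform convergence. Let $V_L>0$ bound their speed in the norm $|\cdot|_L$.

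**Proposition 3.1.** *There is a Borel measure $\mathbf P$ on $\mathcal X$ whose image under $\gamma\mapsto\gamma(t)$ is Lebesgue measure on $B$ for every $t$.*

**Proof.** Mollify $H$ in $z$ at a small radius $\varepsilon$. The resulting flow preserves $B$ and Lebesgue measure, and its orbits are uniformly Lipschitz $\varepsilon$-trajectories. Carry Lebesgue measure on $B$ to the space of arcs by this flow, and take a weak limit along a sequence $\varepsilon\to0$. The limit has the same marginals. Its support consists of uniform limits of such orbits, and these are trajectories. $\square$

For $\gamma\in\mathcal X$ and a compact interval $I$, define a tube and its normalized mass by

$$Q_L(\gamma,I,r)=\{(t,y)\mid t\in I,\ |y-\gamma(t)|_L<2r\},$$

$$\Lambda_L(\gamma,I,r)=\int_I m_r^L(t,\gamma(t))\,dt=c_0r^{-d}\mu^L\big(Q_L(\gamma,I,r)\big). \tag{3.1}$$

**Proposition 3.2.** *Suppose $\Lambda_L(\gamma,I,r)\le\frac14$. Let $\zeta$ be absolutely continuous on an interval $I'\subset I$, with*

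$$\dot\zeta(t)\in e(t)+J\,\mathrm{co}\,\partial H\big(t,\bar B_L(\zeta(t),r/8)\big)\ \text{ a.e.},\qquad\int_{I'}|e|_L\,dt\le r/8.$$

*If $|\zeta(s)-\gamma(s)|_L\le r/4$ for some $s\in I'$, then*

$$\sup_{I'}|\zeta-\gamma|_L\le\tfrac58r,\qquad\int_{I'}|\dot\zeta-\dot\gamma|_L\,dt\le\tfrac38r.$$

**Proof.** As long as $|\zeta-\gamma|_L<\frac78r$, inequality (2.3) gives

$$|\dot\zeta-\dot\gamma|_L\le|e|_L+r\,m_r^L(t,\gamma(t)).$$

The right side has integral at most $\frac38r$. Moving from $s$ in either direction, the distance therefore cannot exceed $\frac58r$, and the restriction is never reached. $\square$

The following covering theorem is the main step. It applies to all trajectories at once, however they branch.

**Theorem 3.3.** *There is a constant $c_1$, depending only on $d$, with the following property. Let $L\in\mathcal L$ and $0<\eta\le\frac14$. Let $I$ be a compact interval of positive length, put $\rho=V_L|I|$, and let $W\subset I\times\mathbb R^d$ be a bounded Borel set. Let $\mathcal F$ consist of the $\gamma\in\mathcal X$ such that*

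$$Q_L(\gamma,I,\rho)\subset W\quad\text{and}\quad\Lambda_L(\gamma,I,r)>\eta\ \text{ for some }r\le\rho.$$

*Then there is a Borel set $D\subset I\times\mathbb R^d$ that contains the graph over $I$ of every $\gamma\in\mathcal F$ and satisfies*

$$|D_t|\le c_1\mu^L(W)/\eta\quad\text{for every }t\in I. \tag{3.2}$$

**Proof.** For each $\gamma\in\mathcal F$ consider the radii $r\le\rho$ with $\Lambda_L(\gamma,I,r)>\eta$. Choose among them a radius $r_\gamma$ greater than half their supremum, and put $Q_\gamma=Q_L(\gamma,I,r_\gamma)$. Then

$$\mu^L(Q_\gamma)>\eta r_\gamma^d/c_0,\qquad \Lambda_L(\gamma,I,r)\le\tfrac14\ \text{ when }2r_\gamma\le r\le\rho. \tag{3.3}$$

Group the radii into dyadic generations. Starting with the largest, select in each generation a maximal family of tubes disjoint from one another and from those already selected. This gives a countable disjoint family $Q_{\gamma_i}$, with radii $r_i$, such that every $Q_\gamma$ meets some $Q_{\gamma_i}$ with $r_\gamma<2r_i$. At a time where they meet, $|\gamma-\gamma_i|_L<6r_i$.

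If $24r_i\le\rho$, then (3.3) allows us to apply Proposition 3.2 around $\gamma_i$ with $r=24r_i$. It yields $|\gamma-\gamma_i|_L\le15r_i$ on all of $I$. If $24r_i>\rho$, the bound on speeds yields $|\gamma-\gamma_i|_L<6r_i+2\rho<54r_i$ on $I$.

The set $D=\bigcup_iQ_L(\gamma_i,I,27r_i)$ thus contains all the graphs. Since $\det L=1$ and the selected tubes are disjoint subsets of $W$,

$$|D_t|\le54^d|B(0,1)|\sum_ir_i^d\le54^d|B(0,1)|\,c_0\,\mu^L(W)/\eta.\qquad\square$$

**Definition 3.4.** A time $t\in(-T,T)$ is *$(L,\eta)$-critical* for $\gamma\in\mathcal X$ if for every $\delta>0$ there is an $r<\delta$ with $\Lambda_L(\gamma,[t-\delta,t+\delta],r)>\eta$.

**Proposition 3.5.** (a) *Let $W\subset W_0$ be open and $0<\eta\le\frac14$. The number of $(L,\eta)$-critical times $t$ of $\gamma$ with $(t,\gamma(t))\in W$ is majorized by a Borel function of $\gamma$ whose $\mathbf P$-integral is at most $3c_1\mu^L(W)/\eta$.*

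(b) *There is a Borel set $Z\subset W_0$, with all sections $Z_t$ Lebesgue null, that contains $(t,\gamma(t))$ whenever $t$ is $(\mathrm{Id},\frac14)$-critical for some $\gamma\in\mathcal X$.*

**Proof.** For $\tau=2^{-j}$ and integers $i$, let $I_i=[(i-1)\tau,(i+2)\tau]$. Apply Theorem 3.3 to $I_i$ and $W\cap(I_i\times\mathbb R^d)$, obtaining a family $\mathcal F^{j,i}$ and a set $D^{j,i}$.

Suppose $t$ is critical for $\gamma$ and $(t,\gamma(t))\in W$. For all large $j$ we then have $\gamma\in\mathcal F^{j,i}$, where $i$ is determined by $i\tau\le t<(i+1)\tau$. Indeed, $t$ is interior to $I_i$, and the tube in question lies in the open set $W$ once $\tau$ is small.

Let $n_j(\gamma)$ count the indices $i$ with $(i\tau,\gamma(i\tau))\in D^{j,i}$. Distinct critical times eventually give distinct indices, so their number is at most $\liminf_j n_j(\gamma)$. By Proposition 3.1 and (3.2),

$$\int n_j\,d\mathbf P\le\frac{c_1}\eta\sum_i\mu^L\big(W\cap(I_i\times\mathbb R^d)\big)=\frac{3c_1}\eta\,\mu^L(W).$$

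Fatou's lemma proves (a).

For (b), take $L=\mathrm{Id}$, $\eta=\frac14$ and $W=W_0$, and put $D^j=\bigcup_iD^{j,i}$. Since $\mu_t^{\mathrm{Id}}(B')$ is bounded for $|t|\le T$, every section of $D^j$ has measure $O(2^{-j})$. Let $Z$ consist of the points of $W_0$ that belong to $D^j$ for all large $j$. $\square$

## 4. Uniqueness and Stability of Trajectories.

A typical trajectory may well have critical times for a given norm, for instance when it crosses a ridge of $H$. What matters is that no time is critical for all the norms.

**Proposition 4.1.** *Let $H$ be normalized. For $\mathbf P$-almost every $\gamma$, each $t\in(-T,T)$ fails to be $(L,\frac14)$-critical for some $L\in\mathcal L$.*

**Proof.** Call $t$ *singular* for $\gamma$ if it is $(L,\frac14)$-critical for every $L\in\mathcal L$. For $A\subset W_0$, let $\beta(A)$ be the outer $\mathbf P$-measure of the set of $\gamma$ having a singular time $t$ with $(t,\gamma(t))\in A$. We must show that $\beta(W_0)=0$.

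The set function $\beta$ is monotone and countably subadditive. Proposition 3.5(a) gives

$$\beta(A)\le12c_1\mu^L(A)\quad\text{for every }L\in\mathcal L,$$

first for open $A$ and then, by outer regularity of $\mu^L$, for Borel $A$. In particular $\beta$ vanishes on $\lambda$-null sets. Proposition 3.5(b) gives $\beta(W_0\setminus Z)=0$.

Let $\varepsilon>0$. By Proposition 2.4, $Z$ can be partitioned into a $\lambda$-null set and Borel sets $Z^L$, $L\in\mathcal L$, with $g_L<\varepsilon$ on $Z^L$. Therefore

$$\beta(Z)\le12c_1\sum_L\mu^L(Z^L)\le12c_1\varepsilon\,\lambda(W_0).$$

Since $\lambda(W_0)<\infty$ and $\varepsilon$ is arbitrary, $\beta(Z)=0$. $\square$

**Theorem 4.2.** *Let $H$ be a saddle sum on $\mathbb R\times\Omega$. There is a Borel set $G\subset\Omega$ with $|\Omega\setminus G|=0$ such that for each $z\in G$ there is exactly one maximal trajectory $\gamma_z:I_z\to\Omega$ with $\gamma_z(0)=z$. Moreover, for each $z\in G$ and each compact interval $I\subset I_z$ there are constants $c,\varepsilon_0>0$ with the following properties.*

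(a) *If $0<\varepsilon\le\varepsilon_0$, if $\zeta$ is an $\varepsilon$-trajectory on an interval $I'\subset I$, and if $|\zeta(s)-\gamma_z(s)|\le\varepsilon$ for some $s\in I'$, then*

$$\sup_{I'}|\zeta-\gamma_z|+\int_{I'}|\dot\zeta-\dot\gamma_z|\,dt\le c\varepsilon. \tag{4.1}$$

(b) *For $0<r\le\varepsilon_0$,*

$$\int_I\mathrm{diam}\,\partial H\big(t,B(\gamma_z(t),r)\big)\,dt\le cr. \tag{4.2}$$

**Proof.** We may suppose that $H$ is normalized and $I\subset(-T,T)$. Let $\gamma$ be as in Proposition 4.1. By compactness there are $\delta>0$ and a division of $I$ into finitely many closed intervals $I_i$, with matrices $L_i\in\mathcal L$, such that

$$\Lambda_{L_i}(\gamma,I_i,r)\le\tfrac14\quad\text{for all }r<\delta.$$

With (2.3) and the equivalence of norms, this gives (4.2) for $\gamma$.

Suppose that an $\varepsilon$-trajectory $\zeta$ is within euclidean distance $a\ge\varepsilon$ of $\gamma$ at one time in $I_i$. If $r=8\|L_i^{-1}\|a$ is less than $\delta$, Proposition 3.2 bounds the distance and the integral of $|\dot\zeta-\dot\gamma|$ on $I_i\cap I'$ by $5\|L_i\|\,\|L_i^{-1}\|\,a$. Passing from one interval to the next, in both directions from $s$, gives (4.1) for small $\varepsilon$.

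A trajectory is an $\varepsilon$-trajectory for every $\varepsilon$. So (4.1) shows that any trajectory that meets $\gamma$ at some time coincides with $\gamma$.

Finally, choose a $\sigma$-compact set of such $\gamma$ having full $\mathbf P$-measure, and let $G$ be the set of their initial points. Then $G$ is Borel, and it has full measure in $B$ by Proposition 3.1. $\square$

We shall feel free to remove further null sets from $G$.

**Theorem 4.3.** *Let $H$ be a saddle sum. For every $t$, the mapping $z\mapsto\gamma_z(t)$ is one-to-one on $\{z\in G\mid t\in I_z\}$ and preserves Lebesgue measure. If $H$ does not depend on time, it is constant along $\gamma_z$ for almost every $z$.*

**Proof.** Injectivity follows from (4.1), as does the continuity of $z\mapsto\gamma_z$ on $G$. In the normalized case $\mathbf P$ is carried by the trajectories $\gamma_z$, so it is the image of Lebesgue measure under $z\mapsto\gamma_z$. For a Borel set $A\subset G\cap B$, the injective continuous image $\Phi_t(A)$ is Borel, and

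$$|\Phi_t(A)|=\mathbf P\{\gamma(t)\in\Phi_t(A)\}=\mathbf P\{\gamma(0)\in A\}=|A|.$$

By Fubini's theorem, for almost every $z$ the multifunction $\partial H(t,\cdot)$ is differentiable at $\gamma_z(t)$ for almost every $t$. At such times $\dot\gamma_z=J\nabla H$. In the autonomous case the locally Lipschitz function $H(\gamma_z(t))$ thus has derivative $\nabla H\cdot J\nabla H=0$ almost everywhere. $\square$

**Corollary 4.4.** *Let $H$ be an autonomous saddle sum, $z\in G$ and $[0,t_1]\subset I_z$. The Euler polygons from $z$ with step $\tau$, for any choice of subgradients, are within $O(\tau)$ of $\gamma_z$ on $[0,t_1]$ as $\tau\downarrow0$. So are the trajectories from $z$ of the Hamiltonians obtained by mollifying $H$ at radius $\tau$.*

**Proof.** While they remain in a fixed compact neighborhood of $\gamma_z([0,t_1])$, these arcs are $O(\tau)$-trajectories. Apply (4.1). $\square$

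## 5. Derivatives of the Flow.

In this section $H$ is a saddle sum. For $z\in G$, let $N_z$ be the set of $t\in I_z$ for which $\Phi_t$ is not differentiable at $z$. For the other $t\in I_z$, denote the derivative by $Y_z(t)$.

In the proofs $H$ is normalized, and $I\subset(-T,T)$ is a compact interval with $0$ in its interior. Let $G_j$ be the set of $z\in G\cap B$ for which (4.1) and (4.2) hold on $I$ with $c=j$ and $\varepsilon_0=1/j$. These sets cover $G\cap B$. By the density theorem, applied to the closure of $G_j$, almost every $z\in G_j$ satisfies

$$\mathrm{dist}(z+h,G_j)=o(|h|). \tag{5.1}$$

We drop $L$ from the notation when $L=\mathrm{Id}$.

**Theorem 5.1.** *For each fixed $t$, the flow $\Phi_t$ is differentiable at almost every $z\in G$ with $t\in I_z$. Moreover, for almost every $z$ the set $N_z$ is countable, and $Y_z$ has locally bounded variation on $I_z\setminus N_z$.*

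**Proof.** Fix $t\in I$. By (4.1) and boundedness, $z\mapsto\gamma_z(t)$ is Lipschitz on $G_j$. Extend it to a Lipschitz mapping $\psi$ on $\mathbb R^d$. At almost every $z\in G_j$, $\psi$ is differentiable and (5.1) holds.

Given $y\in\Phi_t(z+h)$, choose $z'\in G_j$ with $|z'-z-h|=o(|h|)$. Estimate (4.1), applied around $\gamma_{z'}$, gives $|y-\psi(z')|\le j|z'-z-h|$. Hence

$$y=\gamma_z(t)+\nabla\psi(z)h+o(|h|),$$

uniformly in $y$. This proves the first assertion.

For almost every $z$, then, $\Phi_t$ is differentiable at $z$ for all rational $t\in I$. By Proposition 3.5(a) we may also suppose that $\gamma_z$ has only finitely many $(\mathrm{Id},1/k)$-critical times for each integer $k\ge4$. Let $t_0\in\mathrm{int}\,I$ lie outside the countable union of these sets.

Given $k$, there is a $\delta>0$ such that $\Lambda(\gamma_z,[t_0-\delta,t_0+\delta],r)\le1/k$ for $r<\delta$. Any trajectory $\zeta$ from $z+h$, with $h$ small, stays within $c|h|$ of $\gamma_z$ on $I$. Using (2.3) with $r=2c|h|$, we obtain

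$$\big|(\zeta-\gamma_z)(t)-(\zeta-\gamma_z)(t_0)\big|\le 2c|h|/k\quad\text{for }t\in I,\ |t-t_0|\le\delta .$$

It follows that $Y_z(t)$ converges as $t\to t_0$ through the rationals, and that the limit is the derivative of $\Phi_{t_0}$ at $z$. Thus $N_z$ is countable.

Finally, the integral bound in (4.1) passes to the limit and gives $\sum_i|Y_z(t_{i+1})h-Y_z(t_i)h|\le c|h|$ for every increasing finite sequence in $I\setminus N_z$. $\square$

**Theorem 5.2.** *For almost every $z$, the matrix $Y_z(t)$ is symplectic for all $t\in I_z\setminus N_z$.*

**Proof.** Let $\omega(h,k)=Jh\cdot k$. For a closed chain of trajectories $\gamma_0,\gamma_1,\dots,\gamma_q=\gamma_0$, put

$$a(t)=\sum_i\omega(\gamma_i(t),\gamma_{i+1}(t)).$$

This is twice the symplectic area of the polygon with these vertices. Writing $\dot\gamma_i=Jv_i$ with $v_i\in\partial H(t,\gamma_i)$, we find

$$\dot a=\sum_i(v_i+v_{i+1})\cdot(\gamma_i-\gamma_{i+1}).$$

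By the mean value theorem [5, Theorem 2.3.7], we have $H(t,\gamma_{i+1})-H(t,\gamma_i)=w_i\cdot(\gamma_{i+1}-\gamma_i)$ for some generalized gradient $w_i$ at a point of the segment $[\gamma_i,\gamma_{i+1}]$. These differences sum to zero, so

$$|\dot a|\le2\sum_i|\gamma_{i+1}-\gamma_i|\ \mathrm{diam}\,\partial H\big(t,[\gamma_i,\gamma_{i+1}]\big).$$

Suppose the initial points lie in $G_j$ and consecutive ones are within a small distance $\ell$. Then (4.1) and (4.2) give

$$|a(t)-a(0)|\le4j^3q\ell^2\quad\text{for }t\in I. \tag{5.2}$$

Now let $z\in G_j$ satisfy (5.1), let $t\in I\setminus N_z$, and let $|h|,|k|\le\frac12$. Divide each side of the triangle with vertices $z$, $z+\varepsilon h$, $z+\varepsilon k$ into $N$ equal parts. Move the $3N$ division points by $o(\varepsilon)$ into $G_j$, and use them as initial points. Then

$$a(0)=\varepsilon^2\omega(h,k)+o(\varepsilon^2),\qquad a(t)=\varepsilon^2\omega\big(Y_z(t)h,Y_z(t)k\big)+o(\varepsilon^2).$$

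Apply (5.2) with $q=3N$ and $\ell=2\varepsilon/N$, and let $\varepsilon\downarrow0$. The two values of $\omega$ differ by at most $48j^3/N$, and $N$ is arbitrary. $\square$

**Theorem 5.3.** *For almost every $z$,*

$$\dot Y_z(t)=J\nabla^2H\big(t,\gamma_z(t)\big)\,Y_z(t)\quad\text{for almost every }t\in I_z. \tag{5.3}$$

**Proof.** Split $\mu$ on $W_0$ into its absolutely continuous part and its singular part $\mu^s$. Choose compact Lebesgue null sets $F_l\subset W_0$ with $\mu^s(W_0\setminus F_l)\le2^{-l}$. For small $r$, on $I\times B$, we have correspondingly

$$m_r=m_r^{a}+m_r^{F_l}+m_r^{l}.$$

The three terms come from the absolutely continuous part, from $\mu^s$ on $F_l$, and from the rest of $\mu^s$.

The functions $m_r^a$ converge in $L^1(I\times B)$ as $r\downarrow0$. By Theorem 4.3 there is thus a sequence $r_i\downarrow0$ such that $m^a_{r_i}(t,\gamma_z(t))$ converges in $L^1(I)$ for almost every $z$. Put

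$$R_l(z)=\liminf_{i}\int_Im^l_{r_i}(t,\gamma_z(t))\,dt.$$

By Theorem 4.3 and Fatou's lemma, $\int_B R_l\,dz=O(2^{-l})$. Hence $R_l(z)\to0$ for almost every $z$. Also, for almost every $z$, the compact sets $C_l=\{t\in I\mid(t,\gamma_z(t))\in F_l\}$ are null, and $\nabla^2H(t,\gamma_z(t))$ exists for almost every $t$.

Fix such a $z$ for which Theorem 5.1 also holds, and a unit vector $h$. With $c$ as in (4.1), put $s_i=r_i/2c$. Choose trajectories $\zeta_i$ from $z+s_ih$, and let $q_i=(\dot\zeta_i-\dot\gamma_z)/s_i$. Then

$$|q_i(t)|\le2c\,m_{r_i}(t,\gamma_z(t)),\qquad q_i(t)\to q(t):=J\nabla^2H(t,\gamma_z(t))Y_z(t)h\quad\text{a.e.}$$

The function $q$ is integrable, by (4.1) and Fatou's lemma.

Let $E\subset I\setminus C_l$ be a finite union of compact intervals with endpoints outside $N_z$. On $E$ the term $m^{F_l}_{r_i}(t,\gamma_z(t))$ vanishes for large $i$, while the terms $m^a_{r_i}(t,\gamma_z(t))$ are uniformly integrable. Vitali's convergence theorem yields

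$$\liminf_i\int_E|q_i-q|\,dt\le2cR_l(z).$$

The increments of $u(t)=Y_z(t)h-\int_0^tq$, between times outside $N_z$, are the limits of the integrals of $q_i-q$. So the variation of $u$ on $E$ is at most $2cR_l(z)$. Since $C_l$ is compact and null, $\int_I|\dot u|\,dt\le2cR_l(z)$. Let $l\to\infty$. $\square$

**Remark 5.4.** The exceptional times cannot be removed, and $Y_z$ need not be absolutely continuous. For $n=1$ and $H=p+|x|$,

$$\Phi_t(x,p)=(x+t,\ p+|x|-|x+t|).$$

For $x\ne0$, differentiability fails at $t=-x$, and $Y_z$ jumps there. In general, a classical derivative is also a derivative in measure. The singular part of $dY_z$ is therefore described by the linear equation with measure coefficients in [16], of which (5.3) is the absolutely continuous part.

## 6. Convex and Concave-Convex Hamiltonians.

Let $C\subset\mathbb R^{2n}$ be a compact convex set with $0$ in its interior, and let $H$ be the square of its gauge. The trajectories on the boundary of $C$ are, up to parametrization, the generalized characteristics of that hypersurface [6], [7]. The *cone measure* of a subset $A$ of the boundary is the volume of $[0,1]A$. We write $\mathcal H^k$ for Hausdorff measure.

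**Corollary 6.1.** *Through $\mathcal H^{2n-1}$-almost every boundary point $z$ of $C$ there passes exactly one maximal trajectory. It is defined for all time and stays on the boundary. It satisfies (4.1), and $\Phi_t$ is differentiable at $z$, with symplectic derivative, for all but countably many $t$. The flow so defined preserves cone measure.*

**Proof.** If $\gamma$ is a trajectory, so is $s\gamma$ for every $s>0$. The points at which uniqueness, stability, conservation of $H$ and the stated differentiability hold therefore form a cone. This cone has full measure by §§4–5, so it meets the boundary in a set of full measure. Conservation of $H$ confines the trajectory to the compact boundary and gives existence for all time. The last assertion follows from Theorem 4.3, since the flow commutes with dilations. $\square$

For the Hamiltonians of convex control the set of nonuniqueness is much smaller than a general null set.

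**Theorem 6.2.** *Let $H(x,p)$ be finite on $\mathbb R^n\times\mathbb R^n$, concave in $x$ and convex in $p$. The initial points from which the maximal trajectory is not unique form a set of $\sigma$-finite $\mathcal H^{2n-1}$-measure. The dimension $2n-1$ cannot be lowered.*

**Proof.** We treat positive times; negative times are handled in the same way. Along two trajectories the product $(x-x')\cdot(p-p')$ is nondecreasing [3]. Hence the set of pairs

$$\big((x(0),x(t)),\,(-p(0),p(t))\big)$$

is monotone, and $(x(0)-p(0),\,x(t)+p(t))$ is a bi-Lipschitz coordinate on it. Bounded portions of the graph of $\Phi_t$ thus have finite $\mathcal H^{2n}$-measure.

Eilenberg's inequality [23, 2.10.25] bounds the upper integral of the $\mathcal H^1$-measures of the fibers of such a portion, taken with respect to $\mathcal H^{2n-1}$, by a constant times its $\mathcal H^{2n}$-measure. Consequently $\{z\mid\mathcal H^1(\Phi_t(z))>0\}$ has $\sigma$-finite $\mathcal H^{2n-1}$-measure for each $t$.

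Suppose the trajectories from $z$ first separate at a time $t_0\ge0$. On a short interval after $t_0$ they all exist and remain bounded, and two of them differ at some rational time $t$ in that interval. By Kneser's theorem for differential inclusions [21, §7], the set $\Phi_t(z)$ is compact and connected. It contains two points, so its $\mathcal H^1$-measure is positive. Taking the union over rational $t$ proves the first assertion.

For $H=|p_1|-|x_1|$, a trajectory from the hyperplane $p_1=-x_1$ reaches $x_1=p_1=0$ in finite time. It may then rest, or leave along $x_1=p_1$. $\square$

Finally we return to the second derivatives of [1]. Let $F$ be a closed proper convex function on $\mathbb R^n\times\mathbb R^n$. Assume the growth conditions of [4]: the set $\mathrm{dom}\,F(x,\cdot)$ is nonempty for every $x$, and

$$\mathrm{dist}\big(0,\mathrm{dom}\,F(x,\cdot)\big)\le\kappa(1+|x|),\qquad F(x,v)\ge\theta\big(\max\{0,|v|-\kappa|x|\}\big)-\kappa|x|$$

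for a constant $\kappa$ and a proper, nondecreasing, superlinear function $\theta$ on $[0,\infty)$. For a closed proper convex function $g$, define

$$H(x,p)=\sup_v\{p\cdot v-F(x,v)\},$$

$$V_t(\xi)=\inf\Big\{g(x(0))+\int_0^tF(x,\dot x)\,ds\ \Big|\ x(t)=\xi\Big\}.$$

Rockafellar and Wolenski [4, §2] proved that $H$ is finite and concave-convex, that $V_t$ is closed, proper and convex, and that

$$\mathrm{gph}\,\partial V_t=\Phi_t(\mathrm{gph}\,\partial g). \tag{6.1}$$

The next theorem differentiates this identity. It takes the place of the Riccati equation for the Hessian of a smooth value function.

**Theorem 6.3.** *Under these assumptions, let $z=(x_0,p_0)\in G$ with $p_0\in\partial g(x_0)$. Let $t>0$ belong to $I_z\setminus N_z$, and write $\gamma_z(t)=(x_t,p_t)$. Then $V_t$ is twice epi-differentiable at $x_t$ relative to $p_t$ if and only if $g$ is twice epi-differentiable at $x_0$ relative to $p_0$. In that case*

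$$\mathrm{gph}\,\partial\big(\tfrac12(V_t)''_{x_t,p_t}\big)=Y_z(t)\ \mathrm{gph}\,\partial\big(\tfrac12g''_{x_0,p_0}\big). \tag{6.2}$$

**Proof.** By (4.1), a trajectory that ends at $\gamma_z(t)+k$, with $k$ small, starts at a point $z+h$ with $|h|\le c|k|$. Differentiability then gives $k=Y_z(t)h+o(|k|)$, and $Y_z(t)$ is invertible. Conversely, every point near $z$ starts a trajectory that obeys the same expansion. In view of (6.1), the sets

$$s^{-1}\big(\mathrm{gph}\,\partial V_t-\gamma_z(t)\big)\quad\text{and}\quad Y_z(t)\,s^{-1}\big(\mathrm{gph}\,\partial g-z\big)$$

have the same inner limit and the same outer limit as $s\downarrow0$.

By [1, Theorem 2.2], a closed proper convex function is twice epi-differentiable at a point, relative to a subgradient, exactly when these magnifications of its subgradient graph converge. The limit is then the subgradient graph of half the second epi-derivative. This gives the equivalence and (6.2). $\square$

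The set $G$ and the matrices $Y_z(t)$ do not depend on $g$. A particular graph $\mathrm{gph}\,\partial g$ is a null set and might miss $G$. By Fubini's theorem, however, for almost every translation and linear tilt of $g$, $\mathcal H^n$-almost every point $z$ of the graph lies in $G$ and has $N_z$ countable.

## References.

1. R.T. Rockafellar, "Generalized second derivatives of convex functions and saddle functions," Trans. Amer. Math. Soc. **322** (1990), 51–77.
2. F. Mignot, "Contrôle dans les inéquations variationelles elliptiques," J. Funct. Anal. **22** (1976), 130–185.
3. R.T. Rockafellar, "Generalized Hamiltonian equations for convex problems of Lagrange," Pacific J. Math. **33** (1970), 411–427.
4. R.T. Rockafellar and P.R. Wolenski, "Convexity in Hamilton–Jacobi theory I: dynamics and duality," SIAM J. Control Optim. **39** (2000), 1323–1350.
5. F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.
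6. I. Ekeland, *Convexity Methods in Hamiltonian Mechanics*, Springer, 1990.
7. A.F. Künzle, "Singular Hamiltonian systems and symplectic capacities," Banach Center Publ. **33** (1996), 171–187.
8. R.J. DiPerna and P.-L. Lions, "Ordinary differential equations, transport theory and Sobolev spaces," Invent. Math. **98** (1989), 511–547.
9. F. Bouchut, "Renormalized solutions to the Vlasov equation with coefficients of bounded variation," Arch. Ration. Mech. Anal. **157** (2001), 75–90.
10. L. Ambrosio, "Transport equation and Cauchy problem for BV vector fields," Invent. Math. **158** (2004), 227–260.
11. L. Caravenna and G. Crippa, "A directional Lipschitz extension lemma, with applications to uniqueness and Lagrangianity for the continuity equation," Comm. Partial Differential Equations **46** (2021), 1488–1520.
12. E. Brué, M. Colombo and C. De Lellis, "Positive solutions of transport equations and classical nonuniqueness of characteristic curves," Arch. Ration. Mech. Anal. **240** (2021), 1055–1090.
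13. V. Giri and M. Sorella, "Non-uniqueness of integral curves for autonomous Hamiltonian vector fields," Differential Integral Equations **35** (2022), 411–436.
14. G. Crippa and C. De Lellis, "Estimates and regularity results for the DiPerna–Lions flow," J. Reine Angew. Math. **616** (2008), 15–46.
15. P. Bonicatto and E. Marconi, "Regularity estimates for the flow of BV autonomous divergence-free vector fields in $\mathbb R^2$," Comm. Partial Differential Equations **46** (2021), 2235–2267.
16. S. Bianchini and N. De Nitti, "Differentiability in measure of the flow associated with a nearly incompressible BV vector field," Arch. Ration. Mech. Anal. **246** (2022), 659–734.
17. G. Alberti, "Rank one property for derivatives of functions with bounded variation," Proc. Roy. Soc. Edinburgh Sect. A **123** (1993), 239–274.
18. S. Bianchini and P. Bonicatto, "A uniqueness result for the decomposition of vector fields in $\mathbb R^d$," Invent. Math. **220** (2020), 255–393.
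19. J. Yang, "Construction of maximal functions associated with skewed cylinders generated by incompressible flows and applications," Ann. Inst. H. Poincaré C Anal. Non Linéaire **39** (2022), 793–818.
20. R.T. Rockafellar, *Convex Analysis*, Princeton Univ. Press, 1970.
21. K. Deimling, *Multivalued Differential Equations*, de Gruyter, 1992.
22. G. Alberti and L. Ambrosio, "A geometrical approach to monotone functions in $\mathbb R^n$," Math. Z. **230** (1999), 259–316.
23. H. Federer, *Geometric Measure Theory*, Springer, 1969.
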